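# Haar-random quantum codes minimize the variance of error bands near the hashing bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Errors of a fixed weight $w$ turn a Haar-random code on $N$ qudits into a band of eigenvalues. The relative variance of this band is the filling $x$, the total dimension of the error spaces divided by that of the Hilbert space. We prove that, to leading order, no code has a smaller variance. This holds for every fixed qudit dimension when $w/N$ tends to a limit in $(0,1/2)$ and $x\ge e^{-\varepsilon N}$, for some $\varepsilon>0$. For qubits at such fillings, Haar-random codes also minimize the leading-order loss of Rényi-2 coherent information among all codes, degenerate or not, if $\lim w/N<0.1838\ldots$. An example shows that this bound fails above that weight. Finally, the broadening cannot be confined to a few outlying eigenvalues: for $e^{-\varepsilon N}\le x\le1$, the von Neumann entropy falls short of that of a flat band by at least a constant times a power of $x$.

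## I. Introduction

A $K$-dimensional code on $N$ qudits of dimension $q$ is exposed to $\Omega(w)=(q^2-1)^w\binom Nw$ Pauli errors of weight $w$. These errors can send the code to mutually orthogonal subspaces only if the *filling*

$$x=K\,\Omega(w)/q^N$$

is at most one. For extensive $w$, this is the hashing bound.

Sommers, Jacoby, Weinstein, Huse and Gopalakrishnan [1] studied the approach to this bound in Haar-random codes. They argued, with numerical support, that weight-$w$ errors produce a Marchenko–Pastur band of relative variance $x$. This broadening rounds the coding transition over $O(1)$ values of $w$. Ma, Tan and Wright [2] proved that the relative width of the band is $O(\sqrt x)$ when $x$ is small and $K\gg N^3$.

It is natural to ask whether the broadening is only a defect of random codes. Dimension counting gives the Welch bound $x-1$ on the variance [3], which is empty below the hashing bound. At low weight, structured codes do much better than random ones: the five-qubit code has an exactly flat $w=1$ band at $x=15/16$.

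Here we show that at extensive weight, and for $x\ge e^{-\varepsilon N}$, the Haar variance cannot be lowered even by a constant factor. The reason lies in errors of slightly higher weight. These overfill the Hilbert space, so their images must overlap. Positivity forces part of this overlap onto pairs of errors that agree on unusually many sites. Removing the common Paulis from such a pair lowers both weights to $w$ and leaves the overlap unchanged.

Section II sets up the problem. Section III proves the variance bound. Section IV determines when degeneracy can help in qubit codes. Section V gives a weaker bound that is insensitive to outliers, and Sec. VI discusses related work and open questions. The asymptotic estimates are proved in the Supplemental Material.

## II. Setup

A code is an arbitrary isometry $V:\mathbb C^K\to(\mathbb C^q)^{\otimes N}$. Throughout, $q\ge2$ is fixed, $N\to\infty$, and $\omega=w/N$ converges to a limit in $(0,1/2)$. Constants, including the unspecified $c,C>0$, may depend on $q$ and this limit. Neither they nor the $o(1)$ terms depend on $K$ or $V$. We write

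$$n=q^2-1,\qquad \varrho=K/q^N,\qquad \Omega=\Omega(w).$$

Pauli strings $E_y$ are labeled by $y\in(\mathbb Z_q^2)^N$, and $S_w$ is the set of labels of weight $|y|=w$. Let $T=[E_aV]_{a\in S_w}$ be the $q^N\times K\Omega$ matrix of corrupted codewords, and let $G=T^\dagger T$ be its Gram matrix. The fixed-weight channel applies a uniformly random error from $S_w$. It maps the maximally mixed code state to $\tilde\rho_Q=TT^\dagger/(K\Omega)$.

The *band* consists of the $K\Omega$ eigenvalues $\lambda$ of $G$. Their mean is $\langle\lambda\rangle=1$, and we denote their variance by $v=\langle(\lambda-1)^2\rangle$.

We use the enumerators

$$A(y)=\frac{|\mathrm{tr}\,V^\dagger E_yV|^2}{K^2},\qquad B(y)=\frac{\|V^\dagger E_yV\|_2^2}{K},$$

where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. They satisfy $0\le A\le B$ and $A(0)=B(0)=1$. For a function $f$ of the weight, let $\hat f(y)=\sum_{y'}\chi(y,y')f(y')$, where $\chi$ is the commutation phase of two Pauli strings. Expanding $VV^\dagger$ in Pauli strings gives the quantum MacWilliams identity [4],

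$$\sum_y f(y)B(y)=\varrho\sum_y\hat f(y)A(y).\tag{1}$$

Let $h=h_w$ be the distribution of $b-a$ for independent uniform $a,b\in S_w$. Then $h(0)=1/\Omega$ and $\hat h=\kappa_w^2$, where $\kappa_w(y)=\mathbb E_{a\in S_w}\chi(y,a)$ is the normalized Krawtchouk polynomial. Since $E_a^\dagger E_b$ equals $E_{b-a}$ up to a phase, summing the off-diagonal blocks of $G$ gives

$$v=\Omega\sum_{y\ne0}h(y)B(y).\tag{2}$$

For a Haar-random code, $\mathbb E B(y)=(Kq^N-1)/(q^{2N}-1)\le\varrho$ for every $y\neq0$. Hence $\mathbb Ev\le x$.

## III. Variance of the fixed-weight band

**Theorem 1.** *There is $\varepsilon>0$, depending on $q$ and $\lim\omega\in(0,1/2)$, such that every code with $x\ge e^{-\varepsilon N}$ satisfies*

$$v\ge(1-o(1))\,x.$$

The proof replaces $h$ by a function that has the same total mass but is exponentially smaller at the origin.

**Lemma 1.** *Fix a sufficiently small $\theta>0$, and let $w'=w+\theta N+O(1)$ be an integer. For large $N$ there is a real function $Z$ of the weight such that, at every $y$,*

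$$Z\le h,\qquad Z\le e^{-\theta N/2}/\Omega,\qquad \hat Z\ge(1-o(1))\,\kappa_{w'}^2 .$$

We construct $Z$ in Sec. S2.

*Proof of Theorem 1.* By Eqs. (1) and (2),

$$\frac v\Omega\ge\sum_yZB-Z(0)=\varrho\sum_y\hat ZA-Z(0)\ge(1-o(1))\varrho-\frac{e^{-\theta N/2}}{\Omega}.$$

The last step keeps only the term $y=0$ in a sum of nonnegative terms. Take $\varepsilon=\theta/3$. ∎

Since $\mathbb Ev\le x$, Markov's inequality now shows that a Haar-random code has $v=(1+o(1))x$ with high probability. The constant in Theorem 1 is therefore sharp.

The range of $x$ allows $\log K$ to lie an extensive amount below its hashing value. It also contains the critical window of the single-logical-qubit codes studied in Ref. [1]. Some lower limit on $x$ is necessary, because a non-degenerate code of distance greater than $2w$ has $v=0$.

A code is called *$\delta$-approximately non-degenerate* if all $\sqrt\lambda$ lie in $[1-\delta,1+\delta]$, with $\delta<1$ [2]. Its band then has width at most $4\delta$, so $v\le4\delta^2$. In the range of Theorem 1, it follows that

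$$\delta\ge(1-o(1))\sqrt x/2 .\tag{3}$$

Theorem 1.11 of Ref. [2] shows that a Haar-random code achieves $\delta=3\big(\sqrt x+C\sqrt{xN^3/K}\big)$ with high probability, whenever this number is below one. By Eq. (3), for $K\gg N^3$ no code improves on that guarantee by more than a factor $6+o(1)$ in this range.

The sufficient condition $K\Omega\ll q^N$ for $\delta\to0$ is thus also necessary. The same conclusion holds for the set of errors of weight at most $w$, of which $S_w$ is a constant fraction.

## IV. Degenerate codes

A broad band need not signal a loss of information, since distinct errors may act identically on the code. To discount such overlaps, let $\tilde\rho_{RQ}$ be the corrupted state including a purifying reference $R$. The two purities are $\mathrm{tr}\tilde\rho_Q^2=K^{-1}\sum hB$ and $\mathrm{tr}\tilde\rho_{RQ}^2=\sum hA$. The Rényi-2 coherent information is therefore

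$$I_c^{(2)}=S_2(\tilde\rho_Q)-S_2(\tilde\rho_{RQ})=\log_qK-\log_q(1+D),\qquad D=\frac{\sum h\,(B-A)}{\sum hA}.$$

The quantity $D$ vanishes exactly when the Knill–Laflamme conditions hold on $S_w$. It always satisfies $D\le v$.

In this section $q=2$. Let $g_b=0.754878\ldots$ solve $g^3+g^2=1$, and put $\omega_b=\frac34(1-g_b)=0.18384\ldots$. The hashing rate at this weight is about $0.020$.

**Theorem 2.** *Let $q=2$.*

*(a) If $0<\lim\omega<\omega_b$, there is $\varepsilon>0$ such that every code with $x\ge e^{-\varepsilon N}$ satisfies*

$$D\ge(1-o(1))\,x .\tag{4}$$

*Moreover, under the fixed-weight channel, the entanglement fidelity $F$ of every decoder satisfies*

$$1-F\ge(1-o(1))\,\frac{x}{4\lambda_{\max}},\tag{5}$$

*where $\lambda_{\max}$ is the top of the band.*

*(b) If $\lim\omega>\omega_b$, then for large $N$ and every $K$ with $x\le1$ there is a code with $D\le e^{-cN}x$.*

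Part (a) needs a pointwise comparison between $h$ and its transform. We average two adjacent weights to avoid the zeros of $\kappa$.

**Lemma 2.** *Let $q=2$, $\lim\omega+\theta<\omega_b$, and $\bar\kappa^2=(\kappa_{w'}^2+\kappa_{w'+1}^2)/2$. There is $c_0>0$ such that, for large $N$,*

$$\Omega\,h(y)\le e^{-c_0|y|}\,\bar\kappa^2(y)\quad\text{for all }y.$$

*Also, $\bar\kappa^2(y)\ge9^{-|y|}$ for $|y|\le0.3N$.*

Lemma 2 and Theorem 2(b) are proved in Sec. S3.

*Proof of Eq. (4).* Let $Z$ be the average of the functions given by Lemma 1 for $w'$ and $w'+1$. Note that $1/\Omega\le e^{\varepsilon N}\varrho$.

For $|y|\ge2\varepsilon N/c_0$, Lemma 2 gives $Z\le h\le e^{-\varepsilon N}\varrho\bar\kappa^2$. For smaller $|y|$, the two lemmas give

$$Z\le e^{(\varepsilon-\theta/2)N}\,9^{2\varepsilon N/c_0}\,\varrho\bar\kappa^2.$$

If $\varepsilon$ is small enough, then $Z\le o(1)\varrho\bar\kappa^2$ everywhere. Using $B\ge A$ and Eq. (1),

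$$\sum h(B-A)\ge\sum Z(B-A)=\sum(\varrho\hat Z-Z)A\ge(1-o(1))\varrho\sum\bar\kappa^2A\ge(1-o(1))\,x\sum hA.\quad∎$$

*Proof of Eq. (5).* Let $W$ be an isometric dilation of the decoder. Write

$$WE_aV=\mathbb 1_K\otimes|e_a\rangle+X_a,$$

where $X_a$ has zero partial trace over the logical space. The fidelity given error $a$ is $\|e_a\|^2$. Collecting the blocks gives $WT=Y+X$, with $\|X\|_2^2=K\Omega(1-F)$.

The matrix $Y$ is the average of $WT$ over conjugation by logical unitaries, so $\|Y\|\le\|T\|=\sqrt{\lambda_{\max}}$. Since $G-Y^\dagger Y=(WT)^\dagger X+X^\dagger Y$,

$$\|G-Y^\dagger Y\|_2^2\le4\lambda_{\max}K\Omega(1-F).$$

Every block of $Y^\dagger Y$ is a multiple of the identity. The left side is therefore at least $K\Omega^2\sum h(B-A)\ge K\Omega D$. Now apply Eq. (4). ∎

Haar-random codes attain Eq. (4), because $D\le v$. They also attain Eq. (5) when $x\to0$ and $K\gg N^3$. In that case all $\lambda\to1$ by Ref. [2]. Decoding with the polar factor of $T$ then gives $F\ge\langle\sqrt\lambda\rangle^2=1-(1+o(1))x/4$. In this regime, $x/4$ is thus the optimal infidelity among codes with $\lambda_{\max}\to1$.

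The codes in part (b) freeze a small fraction of the qubits in $|0\rangle$. They show that the weight range in Eq. (4) cannot be extended beyond $\omega_b$. We do not claim that they have better fidelity.

## V. Outliers and the von Neumann entropy

A variance can be dominated by a few large eigenvalues. Theorem 1 therefore leaves room for a band that is flat apart from outliers of vanishing total weight. The next result excludes this at any fixed filling $x\le1$.

Define

$$\eta=\langle(\sqrt\lambda-1)^2\rangle,\qquad \zeta=\frac{n(1-\omega)}{\omega},\qquad \gamma_0=\frac{-2\ln(1-\omega)}{\ln\zeta}.$$

For qubits below the hashing weight, $\gamma_0<0.17$.

**Theorem 3.** *For every $q$, $\lim\omega\in(0,1/2)$ and $\gamma>\lim\gamma_0$, there are $c,\varepsilon>0$ such that, for large $N$, every code with $e^{-\varepsilon N}\le x\le1$ has $\eta\ge c\,x^{2+\gamma}$. Consequently, in nats,*

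$$S_{\rm vN}(\tilde\rho_Q)\le\ln(K\Omega)-c\,x^{2+\gamma},$$

*and every measurement on $Q$ misidentifies the error with probability at least $c\,x^{2+\gamma}/2$.*

*Proof.* We may assume $\eta\le1/2$. Since $x\le1$, we can write $T=J\sqrt G$ with $J=[J_a]_{a\in S_w}$ an isometry. Then $\|T-J\|_2^2=\eta K\Omega$.

*Lifting to higher weight.* Put $w'=w+t$ and $\Omega'=\Omega(w')$, with $t\ge1$ and $t/N$ small. For $e\in S_t$ and $a\in S_{w'}$, write $e\subset a$ if $a$ agrees with $e$ on the support of $e$. Each $e$ lies in

$$\Omega_0=n^w\binom{N-t}w=P\,\Omega'$$

strings $a$, where $P=\binom{w'}t/\Omega(t)$.

For fixed $e$, the blocks $J^e_a=E_eJ_{a-e}$ with $a\supset e$ form an isometry $J^e$. Define $U_a=\mathbb E_{e\subset a}J^e_a$. For a uniform pair $e\subset a$, the difference $a-e$ is uniform on $S_w$. Because a mean minimizes the mean squared distance,

$$\mathbb E\|U_a-J_a^e\|_2^2\le\mathbb E\|E_aV-J_a^e\|_2^2=\eta K.\tag{6}$$

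The averaging also bounds the outliers:

$$\sum_aU_aU_a^\dagger\le\binom{w'}t^{-1}\sum_eJ^eJ^{e\dagger}\le P^{-1}.$$

*Upper bound on overlaps.* Let $U^e=[U_a]_{a\supset e}$. The last inequality gives $\|U^{e\dagger}U^e-\mathbb 1\|_2\le2P^{-1/2}\|U^e-J^e\|_2$.

Put $\mathcal K(a,b)=\|U_a^\dagger U_b\|_2^2/K$. Let $m(a,b)$ count the sites where $a$ and $b$ carry the same nonidentity Pauli. A uniform $e$ lies in both strings with probability $P^2\mathcal O(m)$, where $\mathcal O(m)=\binom mt/(\Omega(t)P^2)$. Squaring the norm bound, averaging over $e$ and using Eq. (6), we obtain

$$\mathbb E_{a,b}\big[\mathcal O(m)\,\mathcal K\,1_{a\ne b}\big]\le\frac{4\eta}{P\,\Omega_0}.\tag{7}$$

*Lower bound on overlaps.* Let $\bar m=w'^2/(nN)$ and $m_0=\lfloor\bar m\rfloor$. Convexity of $\binom mt$ in $m$ gives

$$\mathcal O(m)\ge\mathcal O(m_0)\,[1+\alpha(m-\bar m)],\qquad \alpha=\frac{t}{m_0-t+1}.$$

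The kernel $m-\bar m$ is the Gram matrix of the centered indicator vectors of the nonidentity entries. The kernel $\mathcal K$ is the Gram matrix of the operators $U_aU_a^\dagger/\sqrt K$. Both are positive semidefinite, so $\mathbb E[(m-\bar m)\mathcal K]\ge0$.

Equation (6) gives $\mathbb E\|U_a\|_2^2\ge(1-\eta)K$, and hence $\mathbb E\mathcal K\ge(1-\eta)^2\varrho$ by Cauchy–Schwarz. Also $0\le\mathcal K\le1$. The left side of Eq. (7) is therefore at least

$$\mathcal O(m_0)\left[\frac\varrho4-\frac{1+\alpha w'}{\Omega'}\right].$$

*Choice of $t$.* We have $1+\alpha w'\le C_1t$ for a constant $C_1$. Take the least $t\ge1$ with $\varrho\Omega'\ge8C_1t$. Then

$$\eta\ge\frac{P\,\mathcal O(m_0)\,\varrho\,\Omega_0}{32}=\frac x{32}\left[\frac{\omega(1-\omega)}n\right]^te^{O(t^2/N)}=\frac x{32}\,\zeta^{-(1+\gamma_0)t}e^{O(t^2/N)}.$$

Since $\varrho\Omega'=x\zeta^te^{O(t^2/N)}$, for any $\iota>0$ and small enough $\varepsilon$ we have $t\le(1+\iota)\log_\zeta(1/x)+O_\iota(1)$. In particular $t/N=O(\varepsilon)$. Taking $\iota$ and $\varepsilon$ small proves the bound on $\eta$.

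*Consequences.* The entropy deficit is $\langle\lambda\ln\lambda\rangle$, and $\lambda\ln\lambda-\lambda+1\ge(\sqrt\lambda-1)^2$.

For a measurement $\{M_a\}$ with failure probability $p_{\rm f}$, set $W=\sum_a\sqrt{M_a}\otimes|a\rangle$. The squared Hilbert–Schmidt distance from $WT$ to the isometry $[E_aV\otimes|a\rangle]_a$ is at most $2p_{\rm f}K\Omega$. Its squared distance from any isometry is at least $\eta K\Omega$. Thus $p_{\rm f}\ge\eta/2$. ∎

## VI. Discussion

The variance of the Haar band found in Ref. [1] is a limit on all codes near the hashing bound. At extensive weight there is no approximate counterpart of a perfect code: a fixed fraction of Hilbert space cannot be tiled by asymptotically orthogonal error spaces.

### A. Relation to other works

The use of test functions with Eq. (1) and $B\ge A$ is the linear programming method of Ashikhmin and Litsyn [5] and of Ashikhmin, Barg, Knill and Litsyn [6]. The latter authors determined the exponent of undetected error at high rates. Zhang and Chen [7] recently obtained Hamming and linear programming bounds for exact codes, including degenerate ones. Pauli-ball discrepancy is studied in Ref. [8]. Our Theorems 1 and 2 concern approximate correction and identify the leading constant.

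Two ideas come from classical problems. Taking powers of centered inner products on a Hamming sphere goes back to Sidelnikov [9]. Cohn and de Courcy-Ireland [10] showed that linear programming can match the energy of random lattices in high dimension, including the constant.

Mao and Fang [11] used a fixed-weight converse to determine the optimal $\log K$ up to $O(1)$ for weak depolarizing noise. Our bounds probe the corresponding fixed-weight window $x=\Theta(1)$ and the region below it. The number $\omega_b$ appears in the work of Khodaiemehr and Feng [12], as the point where the maximally mixed input stops being a local maximizer of coherent information at all block lengths.

### B. Generalizations

Several gaps remain. We have not computed $\varepsilon$. Theorem 1 forces a band width of about $2\sqrt x$, whereas the Marchenko–Pastur width is $4\sqrt x$. The exponent in Theorem 3 is about twice the Haar value. Equation (5) loses its force when $\lambda_{\max}$ is large. It would be interesting to know whether the Marchenko–Pastur law also maximizes the von Neumann entropy over all codes at each fixed $x$.

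---

## Supplemental Material

- Section S1 estimates $h$.
- Section S2 proves Lemma 1.
- Section S3 proves Lemma 2 and Theorem 2(b).

We write $f(i)$ for the value of $f$ at any one string of weight $i$, and put $s=i/N$.

### S1. Products of two errors

For $a,b\in S_w$ we have $|b-a|=2w-m'-m$. Here the support overlap $m'$ is hypergeometric, and given $m'$, the number of agreements $m$ is binomial with parameters $(m',1/n)$. Under $h$, the weight therefore has variance $O(N)$ and mean $\xi N$, where

$$\xi=2\omega-q^2\omega^2/n .$$

Counting pairs site by site gives

$$\Omega^2h(i)=[z_1^wz_2^w]\,(1+nz_1z_2)^{N-i}\,\big(z_1+z_2+(n-1)z_1z_2\big)^i .$$

Define

$$f_0=1+nz^2,\qquad f_1=2z+(n-1)z^2,\qquad p_0=\frac{nz^2}{f_0},\qquad p_1=\frac{1+(n-1)z}{2+(n-1)z}.$$

Both $p_0$ and $p_1$ have positive derivative for $z>0$. For $0\le s<2\omega$, the equation

$$(1-s)p_0+sp_1=\omega$$

thus has a unique solution $z(s,\omega)\in(0,1)$. It is smooth and increases with $\omega$. It decreases with $s$, because $p_1>1/2>\omega\ge p_0$.

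At this solution, put

$$\varphi(s,\omega)=(1-s)\ln f_0+s\ln f_1-2\omega\ln z,\qquad R(s,\omega)=\frac{f_1}{f_0}=1-\frac{(1-z)^2}{f_0}.$$

The expression for $\varphi$ is stationary in $z$, so $\partial_s\varphi=\ln R$. Also $\partial_sR<0$ and $\partial_\omega R>0$.

Normalizing the generating function at $z_1=z_2=z$ gives

$$\Omega^2h(i)=e^{N\varphi(s,\omega)}\,\Pi(i).\tag{S1}$$

Here $\Pi(i)$ is the probability that a sum of $N$ independent vectors equals its mean $(w,w)$. Of these vectors, $N-i$ take values in $\{(0,0),(1,1)\}$, and $i$ take values in $\{(1,0),(0,1),(1,1)\}$. We need three standard estimates.

1. For fixed $s_1<2\lim\omega$ and $s\le s_1$, we have $cN^{-3/2}\le\Pi(i)\le1$. For the lower bound, keep one admissible set of counts within $O(1)$ of their means and apply Stirling's formula.
2. If $s$ converges to a point of $(0,2\lim\omega)$, then $N\Pi(i)$ converges to a positive constant determined by that point. This is the local central limit theorem, which applies because differences of vectors of the second type generate $\mathbb Z^2$.
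3. If $i=o(N)$, then $\Pi(i)\le(1+o(1))\Pi(0)$. Indeed, $\Pi(i)$ is at most the largest atom of the binomial law $(N-i,p_0)$. This atom and $\Pi(0)$ are both asymptotic to $[2\pi N\omega(1-\omega)]^{-1/2}$.

The upper bound $\Omega^2h\le e^{N\varphi}$ extends by continuity to $s=2\omega$, where $R=0$.

### S2. Proof of Lemma 1

Primes denote quantities at weight $w'$. Fix $s_1$ strictly between $\lim\xi$ and $2\lim\omega$. Take $\theta$ small enough that $\omega'<1/2$ and $\xi'+\theta<s_1$. We build $Z$ from functions of the form

$$Z_\mu(y)=c_\mu\,h_{w'}(y)\,u^j,\qquad u=\xi'+\theta-|y|/N,$$

where $c_\mu>0$ and $j$ is odd.

**Positivity.** For $a,b\in S_{w'}$ let $\tau(a,b)=\xi'-|b-a|/N$. Encode $a$ by the indicator vector $\mathbf e_a\in\mathbb R^{Nq^2}$ of its symbols, so that $\mathbf e_a\cdot\mathbf e_b=N-|b-a|$. By symmetry,

$$N\tau(a,b)=(\mathbf e_a-\mathbb E\mathbf e)\cdot(\mathbf e_b-\mathbb E\mathbf e).$$

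By the Schur product theorem, all powers of $\tau$ are positive semidefinite kernels, and so is $u^j=(\theta+\tau)^j$. In particular,

$$\mathbb E\tau^j\ge0,\qquad \mathbb Eu^j\ge\theta^j .\tag{S2}$$

The kernel $u^j$ has constant row sums, so $u^j-\mathbb Eu^j$ is also positive semidefinite. Evaluating its quadratic form on the vector $\chi(y,\cdot)$ gives

$$\hat Z_\mu(y)\ge\hat Z_\mu(0)\,\kappa_{w'}^2(y).\tag{S3}$$

**Shape.** We next show that $Z_\mu/h$ is a Gaussian bump whose center is set by $j$. Let

$$\ell(s)=\ln R(s,\omega')-\ln R(s,\omega).$$

On $[0,s_1]$, smoothness and $\partial_\omega R>0$ give $c_2\theta\le\ell\le C_2\theta$ and $|\partial_s\ell|\le C_2\theta$. The constants $c_2,C_2>0$ do not depend on $\theta$.

Put $\Gamma(s)=u\,\ell(s)$ and $u_0=c_2/(2C_2)$. Then

$$\partial_s\Gamma\le-c_2\theta/2\quad(0\le u\le u_0),\qquad \Gamma\ge c_2u_0\theta\quad(u\ge u_0).$$

At $s=\xi$ we have $\theta\le u\le3\theta$, so $c_2\theta^2\le\Gamma(\xi)\le3C_2\theta^2$.

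For fixed real $\mu$, let $j$ be an odd integer nearest to $N\Gamma(\xi+\mu/\sqrt N)$. Then $j=\Theta(N)$ and $j\le4C_2\theta^2N$. For small $\theta$, the equation $\Gamma(s)=j/N$ has exactly one solution in the region $u>0$. It lies at $s_\mu=\xi+\mu/\sqrt N+O(1/N)$.

By Eq. (S1), in this region $Z_\mu/h$ is proportional to $(\Pi'/\Pi)e^{N\Phi(s)}$, where

$$\Phi=\varphi(s,\omega')-\varphi(s,\omega)+\frac jN\ln u,\qquad \partial_s\Phi=\frac{\Gamma(s)-j/N}{u}.$$

Thus $\Phi$ increases up to $s_\mu$ and decreases afterwards. Its second derivative at $s_\mu$ converges to a number $-2\beta<0$ that does not depend on $\mu$.

For $|s-s_\mu|\le N^{-1/4}$, we apply Taylor's formula, and $\Pi'/\Pi$ is asymptotically constant by estimate 2. Outside this interval, monotonicity and estimate 1 bound the ratio by $CN^{3/2}e^{-c\sqrt N}$ times its central value. We can therefore choose $c_\mu$ so that, uniformly on $u>0$,

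$$Z_\mu/h=e^{-\beta(\sigma-\mu)^2}+o(1),\qquad \sigma=(i-\xi N)/\sqrt N .\tag{S4}$$

On $u\le0$ we have $Z_\mu\le0$, since $j$ is odd.

**Negative mass.** By Eq. (S2), $\tau\le1$, and the oddness of $j$,

$$\mathbb E[|u|^j1_{u<0}]\le\mathbb E[|\tau|^j1_{\tau<0}]\le\mathbb E[\tau^j1_{\tau>0}]\le(1+\theta)^{-j}\,\mathbb E[u^j1_{u>0}].$$

The positive part of $Z_\mu$ has mass at most $1+o(1)$ by Eq. (S4). Its negative part therefore has exponentially small mass.

**Height.** We have $c_\mu\mathbb Eu^j=\sum_yZ_\mu\le2$, so Eq. (S2) gives $c_\mu\le2\theta^{-j}$. Also $u\le1$ and $h_{w'}\le1/\Omega'\le3^{w-w'}/\Omega$. For small $\theta$ and large $N$,

$$Z_\mu\le\frac{C}{\Omega}\exp\!\big[N\big(4C_2\theta^2\ln(1/\theta)-\theta\ln3\big)\big]\le\frac{e^{-\theta N}}{\Omega}.\tag{S5}$$

**Adding the bumps.** For small $d>0$, set

$$Z=(1-\sqrt d)\,d\sqrt{\beta/\pi}\sum_{\mu\in d\mathbb Z,\ |\mu|\le1/d}Z_\mu .$$

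The corresponding sum of Gaussians is everywhere at most $(1-\sqrt d)(1+d\sqrt{\beta/\pi})$, which is less than one. As $d\to0$, it tends to one uniformly on bounded intervals of $\sigma$.

For fixed $d$ and large $N$, Eq. (S4) now gives $Z\le h$, and Eq. (S5) gives $Z\le e^{-\theta N/2}/\Omega$. The variable $\sigma$ has mean zero and bounded variance under $h$, and the negative mass is negligible. Hence $\liminf_N\hat Z(0)\to1$ as $d\to0$. Letting $d$ tend to zero slowly enough with $N$ and summing Eq. (S3) completes the proof. ∎

### S3. Proofs of Lemma 2 and Theorem 2(b)

Here $n=3$, and we put $g=1-4\omega/3$. The Krawtchouk recurrence reads

$$3(1-s)\kappa_w(i+1)-(3-2s-4\omega)\kappa_w(i)+s\,\kappa_w(i-1)=0 .\tag{S6}$$

Let $r(s,\omega)$ be the larger modulus of the two roots of

$$\mathcal Q_s(r)=3(1-s)r^2-(3-2s-4\omega)r+s.$$

We only need $s\le0.37$ and $\omega\le0.19$. In part (b), the bound on $\omega$ follows from $x\le1$. In this range $r$ is nonincreasing in $\omega$, and the discriminant decreases in both $s$ and $\omega$.

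**Size of $\kappa$.** While the roots are real, they lie in $[0,1)$. The larger one decreases with $s$, because $\partial_s\mathcal Q_s=(1-r)(1+3r)>0$. Induction in Eq. (S6), starting from $\kappa_w(1)=g=r(0,\omega)$, gives

$$r(s,\omega)\le\kappa_w(i+1)/\kappa_w(i)\le g .\tag{S7}$$

In this region $r>1/3$.

Once the roots are complex, both eigenvalues of the transfer matrix of Eq. (S6) have modulus $r$. Divide this matrix by $r$ and invert it. The result has bounded norm and unimodular eigenvalues, so its $l$th power has norm at most $Cl$.

For fixed $l$, a product of $l$ consecutive such matrices differs from that power by $O_l(1/N)$. The whole product therefore has norm $O_l\big((2Cl)^{N/l}\big)$. Since $l$ is arbitrary, this is $e^{o(N)}$. Together with Eq. (S7), we obtain

$$\kappa_w(i)^2+\kappa_w(i-1)^2\ge e^{-o(N)}\prod_{l<i}r(l/N,\omega)^2 .\tag{S8}$$

To pass from adjacent arguments to adjacent weights, use

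$$i\,[\kappa_{w+1}(i-1)-\kappa_{w+1}(i)]=(w+1)[\kappa_w(i)-\kappa_{w+1}(i)].\tag{S9}$$

Both sides equal $4i(w+1)/(3N)$ times the value of $\kappa_w(i-1)$ on $N-1$ qubits. This follows by conditioning on one site and using $\kappa_w(i)=\kappa_i(w)$.

**Comparison at $\omega_b$.** We claim that

$$R(s,\omega_b)\le r(s,\omega_b)^2\qquad(0\le s\le2\omega_b).\tag{S10}$$

At $s=\xi$, direct substitution gives $z=\omega/[3(1-\omega)]$ and $R=\xi/[3(1-\xi)]$. For $s\ge\xi$ we thus have $R\le s/[3(1-s)]$. The right side is the product of the two roots, so it is at most $r^2$.

For $s\le\xi$ it suffices to show that $\mathcal Q_s(\sqrt R)\le0$, that is,

$$[3(1-s)R+s]^2\le(3-2s-4\omega)^2R .\tag{S11}$$

Substituting $s=(\omega-p_0)/(p_1-p_0)$ gives

$$3(1-s)R+s=\frac{3(1+z)L}{2(1-z)(1+3z)},\qquad 3-2s-4\omega=\frac{3M}{(1-z)(1+3z)},$$

where

$$L=(1-z)^2+g(3z^2+6z-1),\qquad M=g(2+3z+3z^3)-(1+z)^2(1-z).$$

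Equation (S11) becomes

$$\mathcal P(z):=8zM^2-(1+z)(1+3z^2)L^2\ge0.$$

At $g=g_b$, this polynomial has three distinct positive roots, $z(\xi)<z(0)<1$:

- At $s=\xi=\frac34(1-g^2)$, equality in Eq. (S11) reads $(1-g^2)(1+3g^2)=(g^2+2g-1)^2$. The two sides differ by $4g(g^3+g^2-1)=0$.
- At $s=0$, equality reads $R(0,\omega)=g^2$. Since $R(0,\omega)=\frac12[\sqrt{(1-g)(1+3g)}+1-g]$, this also reduces to $g^3+g^2=1$.
- At $z=1$, we have $L=M=8g$.

The coefficients of $\mathcal P$ in increasing degree, rounded to two decimals, are

$$-0.06,\quad 0.78,\quad 0.90,\quad -7.46,\quad -8.02,\quad -10.14,\quad -29.28,\quad 53.29 .$$

There are three sign changes. By Descartes' rule, the three roots above are simple and are the only positive ones. Since $\mathcal P(0)<0$, we have $\mathcal P\ge0$ on $[z(\xi),z(0)]$. This proves Eq. (S10).

It also shows that the roots of $\mathcal Q_s$ are real for $s\le\xi(\omega_b)=0.32\ldots$ and all $\omega\le\omega_b$.

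**Proof of Lemma 2.** The first assertion is trivial for $i=0$ and for $i>2w$. Since $\lim\omega<\omega_b$, compactness gives a constant $c_0>0$ with $R(s,\omega)\le e^{-2c_0}R(s,\omega_b)$ on $[0,2\omega]$.

Put $\mathcal R_i=\prod_{l<i}r(l/N,\omega_b)^2$. By Eqs. (S1) and (S10), and because $R$ decreases in $s$,

$$\Omega h(i)=\frac{h(i)}{h(0)}\le e^{-2c_0i}\,\mathcal R_i\times\begin{cases}1+o(1),&i\le\sqrt N,\\ O(\sqrt N),&i>\sqrt N.\end{cases}$$

For $i\le0.3N$, Eq. (S7) at weights $w'$ and $w'+1$ gives $\bar\kappa^2(i)\ge\mathcal R_i\ge9^{-i}$. For $0.3N<i\le2w$, Eqs. (S8) and (S9) give $\bar\kappa^2(i)\ge e^{-o(N)}\mathcal R_i$. In each range, one factor $e^{-c_0i}$ absorbs the losses. ∎

**Proof of Theorem 2(b).** Above $\omega_b$ we have $R(0,\omega)>g^2$. Choose a small $s_0>0$ with $\lim R(s_0,\omega)>\lim g^2$. Freeze $N_0=\lfloor s_0N\rfloor$ qubits in $|0\rangle$, and place a Haar-random code of dimension $K$ on the rest. This is possible for small $s_0$, because $K\le2^N/\Omega$.

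Both $A(y)$ and $B(y)$ vanish unless $y$ is of Pauli-$Z$ type on the frozen qubits. For such $y$, we have $\mathbb E(B-A)\le2^{N_0}\varrho$. By character orthogonality and Eq. (S7), the $h$-probability of these strings is

$$2^{-N_0}\sum_i\binom{N_0}i\kappa_w(i)^2\le2^{-N_0}(1+g^2)^{N_0}.$$

Some code in the ensemble therefore has $\sum h(B-A)\le\varrho(1+g^2)^{N_0}$.

On the other hand, $A=1$ on every $Z$-type string supported on the frozen qubits. Equation (S1) and estimate 1 then give

$$\Omega\sum hA\ge cN^{-3/2}\,[1+R(s_0,\omega)]^{N_0}.$$

Dividing the two bounds gives $D\le e^{-cN}x$ for large $N$, with a new constant $c>0$. ∎
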